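\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\nil}{\mathtt{nil}}
\newcommand{\token}{\mathtt{token}}
\newcommand{\go}[1]{\textnormal{\textsc{go}}_{#1}}
\newcommand{\nd}[1]{\textnormal{\textsc{node}}_{#1}}
\newcommand{\tail}{\textnormal{\textsc{tail}}}
\newcommand{\sentinel}{\textnormal{\textsc{sentinel}}}
\newcommand{\my}[1]{\mathit{mynode}_{#1}}
\newcommand{\pred}[1]{\mathit{pred}_{#1}}
\newcommand{\FAS}{\mathrm{FAS}}

\title{\bf A Short Proof of Constant Amortized RMR Complexity\\
for Deterministic Abortable Mutual Exclusion\\
with Fetch\&Store in the CC and DSM Models}
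\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An {\em abortable} lock lets a waiting process withdraw its request.
In 2018, Jayanti and Jayanti gave a deterministic abortable lock, built from atomic reads, writes, and Fetch\&Store,
that makes $O(1)$ amortized remote memory references (RMRs) per attempt
in both the Cache-Coherent (CC) and Distributed Shared Memory (DSM) models.
It is starvation-free in fair runs, satisfies Airline First Come First Served,
uses $O(n)$ space for $n$ participating processes, and lets a process exit or abort in $O(1)$ steps.
Their proof uses a twelve-part invariant, a distance function with sets of ``promoter'' processes,
and two potential functions.

We prove the same theorem, for the same algorithm, without distance or potential functions.
A three-part invariant, which does not mention the values of the busy-wait variables,
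shows that inspecting one's predecessor in the queue has just three possible outcomes.
Starvation freedom follows because the queue ahead of a starving process would eventually stop changing.
A single count then bounds the amortized RMR complexity by $8$ in the DSM model and by $12$ in the CC model.
\end{abstract}

\section{Introduction}

In Dijkstra's {\em mutual exclusion problem} \cite{Dijkstra}, asynchronous processes share a lock
that only one of them may hold at a time.
On a multiprocessor, the cost of a lock is dominated by the operations that cross the interconnect,
called {\em remote memory references} (RMRs).
Two models make this precise.
In the {\em distributed shared memory} (DSM) model, each shared variable has a fixed home process,
and an operation on it by any other process is an RMR.
In the {\em cache-coherent} (CC) model, a read puts a copy of the variable in the reader's cache,
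and any other operation removes all cached copies of the variable.
There, every operation is an RMR except a read of a variable that the reader has cached.

Queue locks, such as those of Mellor-Crummey and Scott \cite{MCS} and of Craig \cite{Craig},
need only $O(1)$ RMRs per acquisition in both models.
Motivated by database and real-time systems, Scott and Scherer \cite{Scott1} studied queue locks
in which a waiting process may give up.
Jayanti and Jayanti \cite{JJ} showed that this ability can be had at constant amortized RMR cost in both models.
Their algorithm has eleven numbered lines, but its proof needs three appendices of case analysis.
This suggests the following question.

\begin{quote}
{\sl Can the safety, fairness, liveness, and cost of this lock all be read off one short description of its queue?}
\end{quote}

\noindent
We show that they can.
Section 2 gives the specification and compares our proof with earlier work, and Section 3 recalls the algorithm.
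Sections 4 and 5 contain the whole proof, which uses no outside results.

\section{Problem Specification, Previous Research, and Main Result}

\subsection{Specification of abortable mutual exclusion}

We use the specification of \cite{Jayanti,JJ}.
A process leaves its Remainder section by starting the Try section.
Normally it goes on to the Critical Section (CS) and returns to the Remainder through the Exit section.
If the environment sends it an abort signal while it is in the Try section,
it may instead return through the Abort section.
One trip out of the Remainder and back, possibly unfinished, is an {\em attempt}.
A run is {\em fair} if every process in the Try, Exit, or Abort section eventually takes another step,
and every process in the CS eventually leaves it.

\begin{itemize}
\item \underline{Mutual Exclusion}: Two processes are never in the CS together.
\item \underline{Wait-Free Exit}: A process finishes the Exit section in a bounded number of its own steps.
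\item \underline{Fast Abort}: A process that receives the abort signal is back in the Remainder
within a constant number of its own steps, however many processes there are.
This implies Wait-Free Abort, in which the bound may depend on the number of processes.
As in \cite{JJ}, steps of the application inside the CS are not counted.
\item \underline{Starvation Freedom}: In a fair run, every attempt that does not abort reaches the CS.
\end{itemize}

The last property allows a process that aborts and then tries again to recover its old place in line.
Cut the sequence of attempts of a process after each attempt that completes the Exit section.
The resulting blocks are its {\em passages}.
The Try section begins with a {\em doorway} of boundedly many steps.
A passage $\pi$ {\em precedes} a passage $\pi'$ if the doorway of the last attempt of $\pi$ is completed before $\pi'$ begins.

\begin{itemize}
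\item \underline{Airline First Come First Served (AFCFS)}:
If $\pi$ precedes $\pi'$, then the CS is not entered in $\pi'$ before it is entered in $\pi$.
\end{itemize}

\noindent
A passage whose last attempt aborts never enters the CS, and is understood to give up its priority at that abort.
Otherwise AFCFS would contradict Starvation Freedom.

\subsection{Amortized RMR complexity}

An algorithm has {\em amortized RMR complexity} at most $c$ if, in every finite run in which $A$ attempts are started,
all processes together perform at most $cA$ RMRs in the Try, Exit, and Abort sections.
The run need not be fair, and unfinished and aborted attempts are included.

\subsection{Previous research}

P.~Jayanti \cite{Jayanti} gave an abortable lock for $n$ processes
with $O(\log n)$ worst-case RMRs per attempt in both models.
For the CC model, Alon and Morrison \cite{Alon} obtained a sublogarithmic worst-case bound,
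and Giakkoupis and Woelfel \cite{Giakkoupis} used randomization to obtain a constant expected amortized bound.
The lock of Jayanti and Jayanti \cite{JJ} is deterministic and has a constant amortized bound in both models.
It recycles nodes as in the queue locks of Craig \cite{Craig} and of Magnusson, Landin, and Hagersten \cite{MLH}.
An aborting process leaves behind a pointer to its predecessor, as in Scott's lock \cite{Scott2},
and may later reclaim its place, as in Lee's work \cite{Lee}.

Queue locks without aborts have well-understood proofs.
Golab \cite{Golab} separates the abstract queue from its implementation, and Colvin et al.\ \cite{Colvin}
give a machine-checked proof with a list invariant of the same shape as our $I_1$.
For the theorem of \cite{JJ}, we know of no proof other than that of its authors.
Their paper also has conference and journal versions \cite{JJ2}.
Our comparison, summarized in Table~\ref{tab:compare}, is with the arXiv version.

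\begin{table}[ht]
\centering
{\small
\begin{tabular}{|l|p{5.4cm}|p{5.4cm}|}
\hline
{\bf Task} & {\bf Jayanti and Jayanti \cite{JJ}} & {\bf Present work} \\ \hline
Invariant & Twelve parts, which also track flag values and pending wake-ups
          & Three parts, which track neither; two short lemmas treat the flags \\ \hline
Starvation Freedom & A multi-digit distance function and promoter sets, checked against every step
          & One argument about a part of the queue that has stopped changing \\ \hline
RMR bounds & Two potential functions, each checked against all eleven lines
          & One count for both models \\ \hline
\end{tabular}
}
\caption{The two proofs. ``Flags'' are the variables on which processes busy-wait.}
\label{tab:compare}
\end{table}

\subsection{Our result}

We prove all of the main theorem of \cite{JJ}, for the unmodified algorithm (Theorem~\ref{thm:main} below).
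The assumptions are also unchanged.
Processes are asynchronous, their number and names are arbitrary, and shared memory supports atomic reads, writes,
and Fetch\&Store, where $\FAS(X,v)$ writes $v$ to $X$ and returns the value it replaced.

The algorithm and the representation of its queue are due to Jayanti and Jayanti,
and our invariant is a condensed and weakened form of the first ten parts of theirs.
So is the observation that each loop iteration is caused by a wake-up or by the removal of an aborted node,
which they use to motivate their potential functions.
Considering the foremost process that fails to progress is a standard way to reason about queue locks.

Our contribution is to show that these ingredients suffice.
We go through the code case by case only once, to prove Theorem~\ref{thm:queue}.
Its three outcomes, which we call take, splice, and miss, then replace the distance function,
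the promoter sets, and both potential functions.

\section{The $O(1)$ Algorithm for CC and DSM}

\subsection{The main ideas and their representation}

A {\em node} is one shared word.
Each process $p$ owns the node that $\my{p}$ points to, and one further node has no owner.
Process $p$ joins the queue by swapping the address of its node into $\tail$.
It keeps the returned address, that of the node ahead of it, in $\pred{p}$.

A departing process leaves a message in its own node.
The message is $\token$ if it releases the lock, and its $\pred{}$ pointer if it aborts.
To collect such a message, $p$ swaps the address of its {\em flag} $\go{p}$ into the node ahead.
If it gets $\token$, it has the lock.
If it gets a node address, it skips the aborted process.
Otherwise it waits on its flag, which the process ahead will find and set when it departs.
An aborted process that comes back and finds its message uncollected resumes its old place.

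\subsection{The algorithm and its steps}

\begin{algorithm}[H]
\caption{The abortable lock of Jayanti and Jayanti \cite{JJ}, with their line numbers. Code for $p$.}
\label{alg}
{\small
{\bf Shared:} a node $\sentinel$, initially $\token$; \ $\tail$, initially $\&\sentinel$;
and for each process $p$, a node $\nd{p}$, initially $\nil$, and a flag $\go{p}$, initially $\false$.
In the DSM model, the home of $\go{p}$ is $p$.

{\bf Local:} $\my{p}$ and $\pred{p}$, both initially $\&\nd{p}$; \ $v_p$, initially arbitrary.

\begin{tabbing}
\hspace{2.2em}\=\hspace{1.6em}\=\hspace{2.4em}\=\kill
\> \underline{\textsc{Try}}\\
1: \> {\bf if} $\FAS(*\my{p}, \nil) \ne \pred{p}$ {\bf then}\\
2: \>\> $\pred{p} \gets \FAS(\tail, \my{p})$\\
3: \> $v_p \gets \FAS(*\pred{p}, \&\go{p})$\\
   \> {\bf while} $v_p \ne \token$ {\bf do}\\
   \>\> {\bf if} $v_p \notin \{\nil, \&\go{p}\}$ {\bf then} $\pred{p} \gets v_p$\\
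4: \>\> {\bf else} \> {\bf wait till} $\go{p} = \true$\\
5: \>\>\> $\go{p} \gets \false$\\
6: \>\> $v_p \gets \FAS(*\pred{p}, \&\go{p})$\\[4pt]
\> \underline{\textsc{Exit}}\\
7: \> $v_p \gets \FAS(*\my{p}, \token)$; \ $\my{p} \gets \pred{p}$\\
   \> {\bf if} $v_p \ne \nil$ {\bf then}\\
8: \>\> $*v_p \gets \true$\\[4pt]
\> \underline{\textsc{Abort}}\\
9: \> $v_p \gets \FAS(*\pred{p}, \nil)$\\
   \> {\bf if} $v_p = \token$ {\bf then goto} Line 7\\
   \> {\bf if} $v_p \notin \{\nil, \&\go{p}\}$ {\bf then} $\pred{p} \gets v_p$\\
10: \> $v_p \gets \FAS(*\my{p}, \pred{p})$\\
   \> {\bf if} $v_p \ne \nil$ {\bf then}\\
11: \>\> $*v_p \gets \true$
\end{tabbing}
}
\end{algorithm}

A {\em step} is the shared operation on a numbered line together with the local actions that follow it.
Each read on Line 4 is a separate step.
A process is {\em at} the line it will execute next.
Thus a process in the CS is at Line 7, and a process in the Remainder, or one that has not yet joined, is at Line 1.
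The doorway is Lines 1 and 2.

A process that has received the abort signal acts on it when it next completes one of Lines 3--6.
If it is then still inside the loop, that is, at Line 4, 5, or 6, it jumps to Line 9.
If it has just obtained $\token$, it is at Line 7 and leaves through the Exit section.

The proof uses the following terms.
\begin{itemize}
\item A {\em probe} is a step on Line 3, 6, or 9, and a {\em post} is a step on Line 7 or 10.
\item A process is {\em active} from the end of its doorway until it posts, that is, while it is at Lines 3--7, 9, or 10.
Otherwise it is {\em idle}.
\item A value is {\em blank} if it is $\nil$ or the address of a flag.
A node is blank if it holds a blank value.
Every probe leaves the probed node blank.
\end{itemize}

\section{Proof of Correctness}

It is convenient at first to ignore whose flag an address refers to.
In the {\em typed algorithm}, the tests $v_p \notin \{\nil,\&\go{p}\}$ are replaced by ``$v_p$ is a node address'',
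and the tests $v_p \ne \nil$ by ``$v_p$ is a flag address''.
By inspection, $\tail$, $\my{p}$, and $\pred{p}$ then always hold node addresses, and Lines 8 and 11 write only to flags.
This is only a device of the proof: Lemma~\ref{lem:same} shows that the typed algorithm has the same runs as Algorithm~\ref{alg}.

\begin{figure}[H]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
$Q = q_1,\ldots,q_k$ is a list of $k \ge 0$ distinct processes, $a_0$ is a node address,
and $a_i$ denotes $\my{q_i}$ for $1 \le i \le k$.
\begin{enumerate}
\item[$I_1)$] The addresses $a_0$ and $\my{p}$, over all processes $p$, are pairwise distinct.
Also $\pred{q_i} = a_{i-1}$ for $1 \le i \le k$, and $\tail = a_k$.
\item[$I_2)$] $Q$ contains every active process and no process at Line 2.
If $p$ is idle and in $Q$, then $*\my{p} = \pred{p}$. Otherwise $*\my{p}$ is blank.
\item[$I_3)$] Either $*a_0 = \token$ and no process is at Line 7,
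or $*a_0$ is blank and $q_1$ is the one process at Line 7.
\end{enumerate}
\end{minipage}}
\caption{The invariant.}
\label{fig:inv}
\end{figure}

\begin{theorem}\label{thm:queue}
Along every run of the typed algorithm, one can maintain $a_0$ and an initially empty list $Q$
so that $I_1$, $I_2$, and $I_3$ of Figure~\ref{fig:inv} always hold, and the following rules are obeyed.
\begin{enumerate}
\item Line 2 appends the executing process to $Q$, and Line 7 deletes the executing process from $Q$.
\item A probe by $q_i$ is
\begin{itemize}
\item a {\em take} if $i = 1$: it returns $\token$;
\item a {\em splice} if $i > 1$ and $q_{i-1}$ is idle: it returns a node address and deletes $q_{i-1}$ from $Q$;
\item a {\em miss} if $i > 1$ and $q_{i-1}$ is active: it returns a blank value.
\end{itemize}
\item $Q$ changes in no other way.
\end{enumerate}
\end{theorem}

\begin{proof}
Initially the invariant holds with $Q$ empty and $a_0 = \&\sentinel$.
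Assume that it holds before a step by a process $p$.
Lines 4, 5, 8, and 11, and the jump to Line 9, change nothing that the invariant depends on.
The other steps are as follows.

{\em Line 1.}
Process $p$ is idle, and the step makes its node blank.
If $p \in Q$, the FAS returns $\pred{p}$ by $I_2$, so $p$ skips Line 2 and becomes active.
If $p \notin Q$, it returns a blank value, so $p$ stays idle and moves to Line 2.
Either way $I_2$ is preserved.

{\em Line 2.}
By $I_2$, $p \notin Q$ and its node is blank.
The step makes $p$ active and sets $\pred{p} = a_k$ and $\tail = \my{p}$.
So appending $p$ to $Q$ preserves $I_1$ and $I_2$.

{\em A probe.}
Since $p$ is active, $p = q_i$ for some $i$.
The probe acts on $a_{i-1}$ and leaves it blank, and $p$ stays active.
\begin{itemize}
\item If $i = 1$, then $q_1$ is not at Line 7, so the first alternative of $I_3$ holds.
The probe returns $\token$ and moves $p$ to Line 7, which establishes the second alternative.
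\item If $q_{i-1}$ is idle, the probe returns $\pred{q_{i-1}} = a_{i-2}$, and this becomes $\pred{p}$.
Deleting $q_{i-1}$ from $Q$ restores $I_1$.
Its node is now blank, as $I_2$ requires of a process outside $Q$.
\item If $q_{i-1}$ is active, its node was already blank.
The probe returns a blank value, and $\pred{p}$ is unchanged.
\end{itemize}

{\em Line 10.}
Process $p$ stays in $Q$, becomes idle, and writes $\pred{p}$ into its node, as $I_2$ requires.

{\em Line 7.}
By $I_3$, $p = q_1$ and $*a_0$ is blank.
The step writes $\token$ to $*a_1$, sets $\my{p}$ to $\pred{p} = a_0$, and makes $p$ idle.
Delete $p$ from $Q$, and let the old $a_1$ be the new $a_0$.
The two nodes have traded roles, so $I_1$ holds.
The new node of $p$ is blank, so $I_2$ holds.
The first alternative of $I_3$ now holds.

Finally, only a take or Line 7 can affect $I_3$.
No other step writes to $*a_0$, moves a process to or from Line 7, or displaces an active $q_1$.
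\end{proof}

Each active process is some $q_i$, with $\pred{q_i} = a_{i-1}$. So $I_1$ gives the following fact.
\begin{quote}
$(\ast)$ \ Distinct active processes have distinct $\pred{}$ pointers,
and none of them points to the node of a process outside $Q$.
\end{quote}

\begin{lemma}\label{lem:same}
In the typed algorithm, a probe never returns the address of another process's flag.
Consequently, the typed algorithm and Algorithm~\ref{alg} have the same runs.
\end{lemma}

\begin{proof}
The value $\&\go{r}$ is written only by a probe of $r$ on Line 3 or 6.
Fix such a probe, and let $a$ be the address probed.
We show that the value written is overwritten before any other process probes $a$.
By $(\ast)$, no other process probes $a$ while $r$ is active with $\pred{r} = a$.
This situation ends only when $r$ splices, possibly in that very probe, or posts.
If it ends at Line 10, then $r$ has just overwritten $*a$ on Line 9.
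If it ends with a splice or at Line 7, then $a = \my{s}$ for the process $s$ that has just been deleted from $Q$.
By $(\ast)$, nobody probes $a$ until $s$ rejoins $Q$ on Line 2.
Having just been in $Q$, process $s$ is not yet at Line 2, so it first overwrites $*a$ on Line 1.

Thus a probe by $p$ returns $\token$, a node address, $\nil$, or $\&\go{p}$.
A post is made by an active process, so by $I_2$ it returns $\nil$ or a flag address.
On these values the two algorithms take the same branches.
By induction on the number of steps, they have the same runs.
\end{proof}

From now on we apply Theorem~\ref{thm:queue} and $(\ast)$ to Algorithm~\ref{alg}.\footnote{Lemma~\ref{lem:same}
is where the erasure on Line 9 is used.
The induction in \cite{JJ} needs such a fact too.
Its clause $I_7$ allows $*a_{i-1} = \&\go{q_i}$ while $q_i$ is idle,
and splicing $q_i$ out of such a configuration would violate that clause.}

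\begin{corollary}\label{cor:mutex}
Algorithm~\ref{alg} has the Mutual Exclusion property.
\end{corollary}

\begin{proof}
A process in the CS is at Line 7, so it is $q_1$ by $I_3$.
\end{proof}

\begin{theorem}\label{thm:afcfs}
With Lines 1 and 2 as its doorway, Algorithm~\ref{alg} has the AFCFS property.
\end{theorem}

\begin{proof}
Let a passage $\pi$ of $p$ precede a passage $\pi'$ of $p'$.
Consider any time during $\pi'$ at which $p$ has not yet posted in the last attempt of $\pi$.
Then $p$ has been active, and hence in $Q$, since before $\pi'$ began.
When $\pi'$ began, $p'$ was outside $Q$, because its previous attempt, if any, executed Line 7.
So $p'$ is now outside $Q$ or behind $p$, and by $I_3$ it is not in the CS.
Hence $p'$ can enter the CS in $\pi'$ only after $p$ has left the CS in $\pi$ or aborted the last attempt of $\pi$.
\end{proof}

\subsection{Proof of starvation freedom}

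A process arrives at Line 4 only by a miss on Line 3 or 6.
We first check that its wake-up cannot be lost.

\begin{lemma}\label{lem:wake}
If a process $q$ stays at Line 4 forever in a fair run,
then some process stays active and ahead of $q$ in $Q$ forever.
\end{lemma}

\begin{proof}
The last probe of $q$ was a miss.
So the process $r$ then just ahead of $q$ was active, and the probe left $\&\go{q}$ in the node of $r$.
This value stays there until $r$ next posts.
Indeed, $r$ does not execute Line 1 while it is active, no other process owns the node,
and by $(\ast)$ only $q$ could probe it.

If $r$ posts, it therefore obtains $\&\go{q}$, and its next step sets $\go{q}$ to $\true$.
Only $q$ resets this flag, so $q$ then leaves Line 4, a contradiction.
Thus $r$ never posts again. It stays active, and so it stays in $Q$ ahead of $q$.
\end{proof}

\begin{theorem}[Starvation Freedom]\label{thm:sf}
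In a fair run of Algorithm~\ref{alg}, no process stays in the Try section forever.
\end{theorem}

\begin{proof}
Suppose that $p$ does.
After its doorway, $p$ is always active, and hence always in $Q$.
Processes join $Q$ only at the back, so the part of $Q$ from the front through $p$ can only shrink,
and eventually it stops changing.
Let $q$ be the foremost process of this final part that is active at arbitrarily late times.
There is one, since $p$ qualifies.
Choose a time $T$ from which on this part is constant and every process ahead of $q$ is idle.

After $T$, process $q$ never probes.
If $q \ne q_1$, a probe would splice out the idle process just ahead of it.
If $q = q_1$, a probe would take it to Line 7, and by fairness it would then be deleted from $Q$.
Either outcome would change the constant part.

A process that becomes active probes in its next step, on Line 3.
So $q$ never changes from idle to active after $T$.
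Since it is active at arbitrarily late times, it is active at all times after $T$, and thus it never posts after $T$ either.
This leaves it only Lines 4 and 5.
The step after Line 5 is a probe, on Line 6 or 9, so $q$ stays at Line 4 forever.
As every process ahead of $q$ is idle after $T$, this contradicts Lemma~\ref{lem:wake}.
\end{proof}

\section{Complexity Analysis}

The RMR bounds rest on two facts.
A flag cannot be lowered more often than it is raised, and $Q$ cannot lose more processes than it gains.

\begin{lemma}\label{lem:count}
A finite run of Algorithm~\ref{alg} in which $A$ attempts are started
has at most $8A$ RMRs in the DSM model and at most $12A$ RMRs in the CC model.
\end{lemma}

\begin{proof}
{\em Outside the loop.}
An attempt executes each of Lines 1, 2, 3, and 9 at most once, posts at most once,
and executes at most one of Lines 8 and 11.
This gives at most $6A$ steps.
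At most $A$ of them append a process to $Q$, and at most $A$ of them write $\true$ to a flag.

{\em Line 5.}
Each execution by $p$ changes $\go{p}$ from $\true$ to $\false$,
since $p$ has just read $\true$ and no other process writes $\false$ there.
Flags start out $\false$, so there are at most $A$ such steps.

{\em Line 6.}
The previous step of the executing process was Line 5 or a splice.
Each splice deletes a process from $Q$, so there are at most $A$ splices.
Hence Line 6 is executed at most $2A$ times.

In the DSM model, Lines 4 and 5 are local, so there are at most $6A + 2A = 8A$ RMRs.

In the CC model, a read by $p$ on Line 4 is an RMR only if it is $p$'s first read of $\go{p}$,
or $\go{p}$ has been written since $p$ last read it.
There are at most $A$ first reads and at most $2A$ writes to flags, and each flag has only one reader.
So Line 4 causes at most $3A$ RMRs, and the total is at most $6A + A + 2A + 3A = 12A$.
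\end{proof}

We can now conclude the main theorem of \cite{JJ}.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg} is a deterministic abortable lock, using only atomic reads, writes, and Fetch\&Store,
that satisfies Mutual Exclusion, AFCFS, and, in fair runs, Starvation Freedom.
Its amortized RMR complexity is at most $8$ in the DSM model and at most $12$ in the CC model.
Its Exit section takes at most two steps, and so at most two RMRs in either model.
It satisfies Fast Abort with a bound of six steps, not counting the application's steps in the CS.
It uses $O(n)$ words of memory when $n$ processes participate.
\end{theorem}

\begin{proof}
The first three properties are Corollary~\ref{cor:mutex} and Theorems~\ref{thm:afcfs} and~\ref{thm:sf}.
The amortized bounds are Lemma~\ref{lem:count}.
The Exit section consists of Lines 7 and 8.
A process that receives the abort signal in the Try section reaches Line 7 or Line 9 within three steps.
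From any of Lines 7--11, a process reaches the Remainder within three steps.
Finally, the algorithm uses $\sentinel$, $\tail$, and five words per process.
\end{proof}

\end{document}
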